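\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Sample Complexity of Learning Collective Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Collective Graphical Model (CGM) describes the counts produced by a population of $N$ independent individuals. This paper determines how many populations must be observed to recover the graph of the individual model from node counts. For pairwise models with $n$ nodes, maximum degree $d$ and bounded potentials, $O(\log n)$ fully observed individuals are known to suffice. We show that the number of populations needed is $\min\{N^{d/2},n\}$, up to logarithmic factors, when $d$ is a multiple of four. For other $d\ge4$, the exponent of $N$ lies between $2\lfloor d/4\rfloor$ and $\lceil d/2\rceil$. Aggregation therefore raises the sample complexity from logarithmic to nearly linear in $n$, already for populations of size $\sqrt n$. The lower bound holds for every estimator, uses no computational assumption, and applies to exact counts. The upper bound tolerates Poisson and Gaussian noise. For large populations, it is attained by an estimator that uses only the Gaussian approximation of the CGM.
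\end{abstract}

\section{Introduction}

Suppose that an agency surveys many districts of $N$ residents each. For each of $n$ questions, it publishes only how many residents of the district gave each answer. An analyst would like to know which answers depend directly on which others in a single resident. An ecologist who counts unmarked birds over many seasons is in the same position. The question concerns individuals, and the data concern populations.

The CGM of \citet{sheldon2011} formalizes this situation. A graphical model describes one individual, a population consists of $N$ independent draws from that model, and the observations are noisy counts. Work on CGMs has produced sampling and MAP algorithms that serve as the E step in learning \citep{sheldon2011,sheldon2013}. \citet{liu2014} showed that the counts are asymptotically Gaussian, with $N$ times the covariance of one individual. Their approximation has an encouraging consequence. The fluctuations of the node counts reveal every pair marginal, to an accuracy that does not deteriorate as $N$ grows, and pair marginals determine a pairwise model. \citet{bernstein2016} used second moments in this way to estimate Markov chains consistently.

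When individuals are observed, $\Theta(\log n)$ samples are necessary and sufficient to recover a graph of bounded degree \citep{bms2008,santhanam2012,bresler2015,vuffray2016,klivans2017}. The known difficulties with summary statistics concern algorithms. Simple correlation methods can fail \citep{bento2009}, and computing parameters from sufficient statistics is NP-hard \citep{bgs2014,montanari2015}, although moments of higher order restore efficiency \citep{jayakumar2026}. These results leave open whether a population carries as much \emph{information} about the graph as one individual does.

This paper shows that it carries far less, and measures the loss. The number of populations needed grows like $N^{d/2}$ until it reaches $n$, and then it stops growing. Below this transition, an optimal estimator reads the graph from small deviations of the counts from normality. Above it, means and covariances are enough. The growth in the first regime resembles that in multireference alignment, where the order of the first informative moment governs the sample complexity \citep{perry2019}. Here, however, second moments already identify the model, so two models cannot be confused by matching their moments exactly.

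Our lower bound gets around this as follows. The pair marginals of two models with different graphs must differ by a constant in Euclidean norm. We spread the necessary difference over nearly $n$ edges, at about $n^{-1/2}$ per edge, and align it with two directions in which the counts fluctuate strongly. A masked circuit, built into the graphical model, converts these many small changes into the concealment of one strong edge. Circuits have been embedded in Markov random fields before to prove computational hardness \citep{bogdanov2008,risteski2026}. We use the private circuits of \citet{isw2003} and the reliable circuits of \citet{vonneumann1956} and \citet{pippenger1985} to prove a statistical bound.

The result also bears on graphical models in general. Two Ising models of degree four with bounded parameters can differ by a strong edge, while the Gaussian distributions with their means and covariances take nearly $n$ samples to tell apart.

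\section{Problem Statement and Notation}

The individual model is a pairwise model on a graph $(V,E)$ with $n$ nodes, each taking one of $L$ values:
\begin{equation}
p(\x)\propto\exp\Big(\sum_{u\in V}\theta_u(x_u)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big).
\end{equation}
We \emph{normalize} the potentials so that each $\theta_u$, and each row and column of each $\theta_{uv}$, sums to zero. Let $\mathcal M_n$ be the class of models in which every node has degree at most $d$, every entry of $\theta$ has magnitude at most $\lambda$, and every edge potential has an entry of magnitude at least $\alpha$. We place no restriction on tree-width.

\paragraph{Observations.}
A population consists of $N$ independent individuals. Let $\n_u(i)$ be the number of them with $x_u=i$. We observe vectors $\y_u$ produced from the counts by a mechanism that does not depend on $\theta$. Given the counts, the $\y_u$ are independent across nodes, have means $\n_u$, and satisfy $\E|\y_u(i)-\n_u(i)|^{2j}=O_j(N^j)$ for every $j$. Examples are exact counts, Poisson observations, and Gaussian noise of variance $O(N)$.

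\paragraph{Conventions.}
The positive constants $c,C$ may change from line to line. They do not depend on $n$ or $N$. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is jointly convex, is subadditive over products, and does not increase under random maps. It is related to total variation by $H^2/2\le \mathrm{TV}\le H$.

\begin{definition}
The sample complexity $m^*(n,N)$ is the least number of independent populations from which some estimator recovers $E$ with probability at least $2/3$, for every model in $\mathcal M_n$.
\end{definition}

\begin{theorem}\label{main}
Fix $L\ge2$, $d\ge4$, $\alpha>0$, and a sufficiently large $\lambda\ge\lambda_0(L,d,\alpha)$. Let $r=2\lfloor d/4\rfloor$. For all $n,N\ge2$,
\[
\frac{c\,\min\{N^{r},\,n\}}{\log^C\min\{N,n\}}\;\le\; m^*(n,N)\;\le\; C\min\{N^{\lceil d/2\rceil},\,n\}\log n .
\]
\end{theorem}

The two bounds agree up to logarithmic factors for every $N$ if $4$ divides $d$, and for every $d\ge4$ if $N\ge n^{1/r}$. Section~\ref{upper} proves the upper bound. Sections~\ref{construction} and~\ref{comparison} prove the lower bound, which has the following consequence for the Gaussian approximation.

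\begin{corollary}\label{gauss}
For $L=2$, $d=4$ and all large $n$, the class $\mathcal M_n$ contains two models with different graphs and equal means whose covariance matrices satisfy $H^2\big(\mathcal N(0,\Sigma_+),\mathcal N(0,\Sigma_-)\big)\le(\log n)^C/n$.
\end{corollary}

\section{Learning the Graph from Noisy Counts}\label{upper}

We first show how to recover small marginal tables from counts. We then give one estimator for each term in the minimum.

\begin{proposition}\label{tables}
Fix $k\ge2$ and let $0<\zeta<1$. From $CN^{k-2}\zeta^{-2}\log n$ populations, all marginal probabilities of at most $k$ nodes can be estimated to within $\zeta$, with probability at least $9/10$.
\end{proposition}
\begin{proof}
Choose $j\le k$ distinct nodes and one value for each. The noise is unbiased and independent across nodes, so the $j$ observations have the same joint cumulant as the $j$ counts. This is $N$ times the joint cumulant of the corresponding indicators of one individual.

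Center the observations at their true means and divide by $\sqrt N$. The resulting variables have bounded moments. From $m_0$ populations, their empirical mixed moments, and hence their plug-in joint cumulant, are accurate to $C/\sqrt{m_0}$ with probability $9/10$. For $j\ge2$ the plug-in cumulant does not depend on the centering, so it can be computed from the data. Multiplying it by $N^{j/2-1}$ estimates the cumulant of the indicators to within $CN^{k/2-1}/\sqrt{m_0}$. For $j=1$ use the sample mean. Take medians over $C\log n$ batches and a union bound. Finally, marginal probabilities are fixed polynomials in these cumulants.
\end{proof}

\subsection{Large Populations}

\begin{proposition}\label{variance}
Let $\theta$ have bounded entries and a graph of degree at most $2d$. Let $\Delta$ be normalized potentials on the same graph, and put $f=\sum_u\Delta_u+\sum_{uv}\Delta_{uv}$. Then $\Var_\theta f\ge c\|\Delta\|_2^2$.
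\end{proposition}
\begin{proof}
Condition on the complement of an independent set $I$. The nodes in $I$ become independent, so $\Var f\ge\sum_{u\in I}\E\Var(f\mid\x_{-u})$. Each configuration of $u$ and its neighbors has probability at least $c$, and normalized potentials are orthogonal under the uniform distribution. The term for $u$ is therefore at least $c(\|\Delta_u\|_2^2+\sum_v\|\Delta_{uv}\|_2^2)$. Average over the classes of a coloring with $2d+1$ colors.
\end{proof}

\begin{proposition}
$m^*(n,N)\le Cn\log n$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{tables} with $k=2$, and return any $\theta'\in\mathcal M_n$ whose node and pair marginals are within $\zeta$ of the estimates. Let $\Delta=\theta'-\theta$, which has $O(n)$ nonzero entries, and define $f$ as above. Then
\[
c\|\Delta\|_2^2\le\int_0^1\Var_{\theta+s\Delta}(f)\,ds=\E_{\theta'}f-\E_\theta f\le2\zeta\|\Delta\|_1\le C\zeta\sqrt n\,\|\Delta\|_2 .
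\]
With $\zeta=c/\sqrt n$ we get $\|\Delta\|_2<\alpha$, so the graphs agree.
\end{proof}

\subsection{Small Populations}

The second estimator is a variant of interaction screening \citep{vuffray2016}. It divides the neighbors of a node between two values of that node, so that no table needs to contain all of them.

\begin{proposition}
$m^*(n,N)\le CN^{\lceil d/2\rceil}\log n$.
\end{proposition}
\begin{proof}
Fix a node $u$ and two values $i,i'$, and let $g=\log\big(p(i\mid\x_{-u})/p(i'\mid\x_{-u})\big)$. A \emph{candidate} is a pair $(g_1,g_2)$, each a sum of at most $\lceil d/2\rceil$ bounded functions of single nodes other than $u$, with values on a grid of spacing $\zeta$. Put
\[
Y=\I(x_u=i)\,e^{-g_1}-\I(x_u=i')\,e^{g_2},\qquad f=g-g_1-g_2 .
\]
Then $\E[Y\mid\x_{-u}]=p(i'\mid\x_{-u})\,e^{g_2}(e^f-1)$. Each quantity $\E[Y\,\I(x_v=j)]$, $v\ne u$, is a difference of two terms that involve at most $\lceil d/2\rceil+2$ nodes each. By Proposition~\ref{tables}, all these quantities can be estimated to within $C\zeta$ from $CN^{\lceil d/2\rceil}\zeta^{-2}\log n$ populations.

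Choose the candidate whose largest estimate is smallest in magnitude. Some candidate has $\|f\|_\infty\le C\zeta$, so for the chosen one all the quantities are $O(\zeta)$. Its $f$ is a linear combination of boundedly many indicators $\I(x_v=j)$ with coefficients $O(\|f\|_\infty)$. Hence
\[
c\|f\|_\infty^2\le\E[Yf]\le C\zeta\|f\|_\infty ,
\]
and $g$ is recovered to within $C\zeta$. If $uv$ is an edge, then for some $i,i'$ a change in $x_v$ changes $g$ by at least $\alpha$. Otherwise $g$ does not depend on $x_v$. A small constant $\zeta$ thus suffices.
\end{proof}

This estimator runs in time polynomial in $n$ and $N$ for fixed $d$. We make no such claim for the first estimator.

\section{Constructing Two Models with Similar Counts}\label{construction}

It suffices to prove the lower bound for exact counts and for Ising models, whose spins take values $\pm1$. Noise is a random map of the counts. For $L>2$, split the value $-1$ into $L-1$ equally likely values. This is also a random map of the counts, and it keeps the potentials bounded and the edge strengths at least $\alpha$.

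We build two Ising models $p_t$, $t\in\{\pm1\}$, with different graphs. Put
\[
\ell=\log\min\{N,n\},\qquad k=4r+1 .
\]
We may assume that $\ell$ is large. The models consist of $2M+1$ \emph{regions} of at most $D=\ell^{O(1)}$ spins each, padded with isolated spins. We take
\begin{equation}\label{sizes}
M=\big\lfloor\min\{N^r,\;n/(3D)\}\big\rfloor,\qquad \eps^2=C_1\ell/M .
\end{equation}
Thus $M\le e^{r\ell}$, $\eps$ is small, and $N$ exceeds any fixed power of $D$. A quantity is \emph{negligible} if it is at most $e^{-C_0\ell}$, where $C_0$ can be made as large as we wish by increasing the constant $C_1$.

\subsection{A Gadget That Hides a Coupling}

A \emph{side} consists of a \emph{core spin} $x$ and $2r-1$ \emph{outputs} $z_o\in\{\pm1\}$. Under the reference distribution, written $\E_0$, the spin $x$ is uniform, and given $x$ the outputs are independent with mean $\rho x$. The number $\rho$ is close to one and will be fixed in Section~\ref{physical}. Let $\phi(z)=\mathrm{Maj}(z/\rho)$, where $\mathrm{Maj}$ is the multilinear extension of the majority function. Then $\phi$ is odd, and $\max|\phi|\to1$ as $\rho\to1$.

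\begin{proposition}\label{gadget}
Under $\E_0$, the function $x-\phi$ is orthogonal to all polynomials in $(x,z)$ of degree at most $r$, and $x\phi-1$ is orthogonal to those of degree at most $r-1$.
\end{proposition}
\begin{proof}
Condition on $x$ and at most $r-1$ outputs. Averaging replaces at least $r$ arguments of $\mathrm{Maj}$ by $x$, so the conditional mean of $\phi$ is $x$. This handles every case except $x-\phi$ against a product of $r$ outputs. Since $r$ is even, that product is even under a global flip, while $x-\phi$ is odd.
\end{proof}

A \emph{gadget} has two sides, $(x,z)$ and $(x',z')$. Write $\phi'=\phi(z')$. Draw $x,x'$ uniformly, and draw $(z,z')$ with density
\[
w=1+s\phi+s'\phi'+\kappa\phi\phi'
\]
relative to the uniform distribution. Then reweight by
\begin{equation}\label{weight}
(1+\tau xx')\prod_o(1+\rho xz_o)\prod_o(1+\rho x'z'_o).
\end{equation}
The mean weight is $1+\tau\kappa$. The resulting distribution $\pi$ has density $(1+\tau xx')w/(1+\tau\kappa)$ relative to two independent reference sides. Under $\pi$, the means of $x$, $x'$ and $xx'$ are
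\begin{equation}\label{means}
\mu=\frac{s+\tau s'}{1+\tau\kappa},\qquad\mu'=\frac{s'+\tau s}{1+\tau\kappa},\qquad\nu=\frac{\tau+\kappa}{1+\tau\kappa}.
\end{equation}

\paragraph{Ordinary Sites.}
Let $J=\alpha+1$. Each individual has a uniform \emph{type} $\sigma\in\{1,2\}$ and an independent \emph{amplitude} $a$, uniform on $\{a_0/2\le|a|\le a_0\}$. There are $M$ ordinary sites with two gadgets each, one for each choice of sign below. For $|\xi|\le\eps$, set
\begin{equation}\label{params}
\tau=\tanh(\pm J+\xi),\qquad\kappa=\tanh(\mp J+\xi),\qquad\text{so that}\quad\nu=\tanh2\xi .
\end{equation}
Choose $s,s'$ by \eqref{means} so that
\begin{equation}\label{cross}
(\mu,\mu')=(a,\;\nu/a)\ \text{ if }\sigma=1,\qquad(\mu,\mu')=(\nu/a,\;a)\ \text{ if }\sigma=2 .
\end{equation}
Model $t$ will have $\xi=t\eps$. Within one individual, the product $\mu\mu'=\nu$ reveals $t$. Within a population, the small mean of one individual will be masked by the large means of individuals of the other type.

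\paragraph{The Special Site.}
One further site has a single gadget with $s=s'=0$, $\tau=\tanh((1+t)J)$ and $\kappa=\tanh((1-t)J)$. Its core spins are joined by an edge only when $t=1$.

\medskip
If $\rho$ is close enough to one and $a_0$ is a small enough constant, every $w$ above is bounded away from zero. Let $Q_t$ be the distribution of all core spins $\x$ and outputs $\z$ obtained by drawing $(\sigma,a)$ and then drawing the gadgets independently from their distributions $\pi$, with $\xi=t\eps$.

\subsection{A Circuit That Drives the Gadgets}

We will generate the outputs by a circuit that is the same in both models. The circuit guesses $t$ with a fair coin $b$, and the reweighting will favor the correct guess.

\paragraph{The Plain Circuit.}
This circuit has AND and NOT gates with bounded fan-out, and its input $R$ is a string of fair coins. A \emph{global string} of $O(\ell)$ coins encodes $b$, $\sigma$ and $a$, with $a$ rounded to $C_1\ell$ bits. Every string is a valid encoding. The global string is passed down a binary tree whose $M+1$ leaves are the sites. Each site uses its own coins to draw its outputs from the densities $w$, computed with $b$ in place of $t$. It does so with $\ell^{O(1)}$ gates and with negligible relative error in every probability. In particular, every value of the outputs is possible under every global string.

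A region is a node of the tree together with the wires entering it. On every wire entering a region, and on every output wire, we insert a \emph{chain} of $100k$ gates $v\mapsto v\wedge v$.

\paragraph{The Masked Circuit.}
We use the following result of \citet[Theorem~1 and its construction]{isw2003}. For any $q$, one can replace each wire of a circuit by $2q+1$ \emph{shares}, whose XOR is the value of the wire, and each gate by a randomized \emph{module} of size $O(q^2)$, so that the following hold.
\begin{itemize}
\item[(a)] If the inputs are shared uniformly and independently, the joint distribution of any $q$ wires does not depend on the values of the inputs.
\item[(b)] For any input shares, an AND module outputs a uniformly random sharing of its result.
\end{itemize}
Apply this with $q=200k$. Each coin of $R$ becomes the XOR of $2q+1$ fair coins. Decode each output by XOR gates and pass it through four copy gates. Also place a copy gate, called an \emph{entry gate}, on each share as it enters a site, ahead of the chain.

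\subsection{Realizing the Circuit as an Ising Model}\label{physical}

An Ising model with bounded couplings can only implement noisy gates. Let $\beta$ be a large constant. We use spins $v$ with conditional probability proportional to $e^{\beta vf}$, where $f$ is a constant $\pm1$, an earlier spin or its negative, or a sum of three earlier spins. These are noisy constant, copy, negation and majority gates. The only nonconstant normalizer is
\[
\log\cosh\beta(v_1+v_2+v_3)=\text{const}+\tfrac14\log\tfrac{\cosh3\beta}{\cosh\beta}\,(v_1v_2+v_1v_3+v_2v_3),
\]
so a network of these gates is an Ising model.

Let $B\approx C_1\ell$ be even. Fix a cubic graph on $B$ vertices whose nontrivial eigenvalues have magnitude at most $2.9$; it exists by \citet{friedman2008}. A \emph{magnet} is a zero-field Ising model on this graph with coupling $\beta$. We allow independent magnets as sources of a network. The majority sign of a magnet, with ties broken by its first spin, is a fair coin that is independent of the pattern of deviations from it.

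We implement fan-out by trees of copies and give each majority gate three input copies of its own. All degrees are then at most four, and all couplings have magnitude between $\alpha$ and $\beta$. We drive each gate by its own uniform random variable, so that a network can be run on different inputs with the same randomness.

\begin{proposition}\label{buffer}
Fix $0<\gamma\le1/100$, and let $\beta$ and $B$ be large. There is a network of $O(B^2)$ spins, made of majority gates, copies and magnets, whose random input--output map $F:\{\pm1\}^B\to\{\pm1\}^B$ has the following properties with probability at least $1-e^{-B}$, for each fixed input $v$.
\begin{itemize}
\item[(i)] $F(\pm\one)$ differs from $\pm\one$ in at most $2\gamma B$ places.
\item[(ii)] $F(v)\in\{F(\one),F(-\one)\}$.
\item[(iii)] If $v$ differs from $\pm\one$ in at most $B/16$ places, then $F(v)=F(\pm\one)$.
\end{itemize}
\end{proposition}
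The proof is in Appendix~\ref{app-buffer}. We call this network a \emph{buffer}.

Replace each gate $g$ of the masked circuit by a \emph{block}. The block consists of $B$ constant-size networks that apply $g$ coordinatewise, followed by a buffer $F_g$ and the copies needed for fan-out. The block of a coin starts with a magnet, whose sign is the value of the coin. The \emph{seed} of a block is all of its randomness other than the value of such a coin. Seeds are independent of each other and of the wire values.

Define the \emph{ideal} spins of a block by running it with the output of each preceding buffer $F_g$ replaced by $F_g(v_g\one)$, where $v_g$ is the correct value of $g$. Ideal spins depend only on the values and seeds of their own gate and its predecessors. Call a block \emph{bad} if, for some ideal inputs, its output is not the image of the correct constant vector under its buffer. The coordinatewise step makes at most $\gamma B$ new errors except with probability $e^{-2B}$ (Appendix~\ref{app-buffer}), and $5\gamma<1/16$. So by (i) and (iii), a block is bad with probability at most $Ce^{-B}$. If no block is bad, all spins equal their ideal values.

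For each output $o$, choose a \emph{terminal} spin $T_o$ in the last layer of its last copy block. Its ideal value depends only on $z_o$ and the seeds of the last two copy blocks. By symmetry its conditional mean is $\rho_0z_o$. By (i), we can choose the position, the same for all outputs, so that $\rho_0\ge1-5\gamma$. Set $\rho=\rho_0\tanh\beta$, which can be made as close to one as required.

\begin{definition}
The model $p_t$ consists of this network and the core spins. Each core spin is joined to the terminals of its side with coupling $\beta$. The two core spins of a gadget are joined with coupling $\pm J+t\eps$ at an ordinary site, and $(1+t)J$ at the special site.
\end{definition}

Core spins have degree at most $2r\le d$. Both models lie in $\mathcal M_n$ when $\lambda$ is large, and their graphs differ in one edge.

Let $P_{R,\x}$ be the distribution of the ideal spins given the input $R$ of the plain circuit and the core spins $\x$. Under $P_{R,\x}$, the shares of $R$ are uniform, and the remaining coins and the seeds have their original distributions, with one exception. The seeds that determine each $T_o$ are reweighted by $1+xT_o\tanh\beta$, where $x$ is the adjacent core spin.

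\begin{proposition}\label{ideal}
The model $p_t$ is within negligible total variation of a mixture of the distributions $P_{R,\x}$. In this mixture, the distribution of $(\x,\z)$ is within negligible total variation of $Q_t$.
\end{proposition}
\begin{proof}
The model $p_t$ is obtained from the network and uniform core spins by reweighting. Write each factor in the form $1+\tanh(\cdot)\,vv'$, and let $W_i$ be the product of the factors at site $i$, averaged over its core spins. The $W_i$ are bounded above and below by constants, and they are independent given the tree.

For ideal spins, averaging over the terminals gives the weight \eqref{weight}. Using $1+\tanh u\tanh v=\cosh(u+v)/(\cosh u\cosh v)$, the mean weight of an ordinary site given the global string is therefore
\[
Z_b=\prod_{\pm}\big[1+\tanh(\pm J+t\eps)\tanh(\mp J+b\eps)\big]=\frac{\cosh^2((t+b)\eps)}{\cosh^2(J+\eps)\cosh^2(J-\eps)},
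\]
up to negligible relative error. This does not depend on $(\sigma,a)$. After reweighting, $b\ne t$ has probability at most $C\cosh(2\eps)^{-2M}\le Ce^{-C_1\ell}$. Rounding $a$ has negligible effect. This proves the second claim, and shows that the total ideal weight is at least $cZ_t^M$.

It remains to check that reweighting does not amplify failures. Condition on the tree, whatever its state. By Proposition~\ref{buffer}(ii), except with negligible probability, the entry blocks of a site turn their inputs into ideal values of \emph{some} shares. These encode some global string, independently of the coins and terminal seeds of the site. Thus the conditional mean of the actual $W_i$ at an ordinary site is at most $Z_t$, up to negligible relative error. It follows that the event that a given block is bad has weight at most $Ce^{-B}Z_t^M$, for both actual and ideal spins. A union bound over blocks proves the first claim.
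\end{proof}

\section{Comparing the Collective Distributions}\label{comparison}

Let $p_t^{*N}$ be the distribution of the node counts of a population drawn from $p_t$. We will show that
\begin{equation}\label{goal}
H^2(p_+^{*N},p_-^{*N})\le\ell^C/M
\end{equation}
for $N\le n^8$. Appendix~\ref{app-large} obtains the same bound for larger $N$ after a negligible change of the fields. Recovering the graph from $m$ populations distinguishes the two models, which requires $mH^2\ge1/9$. So \eqref{goal} and \eqref{sizes} give the lower bound in Theorem~\ref{main}.

The dimension may be much larger than $N$, so we cannot use a normal approximation for the whole count vector. We first separate the sites, each of which has small dimension. Whenever spins are counted, we recode them as $0$ and $1$.

\subsection{Smooth Populations}

Call independent random vectors $X_1,\dots,X_N\in\{0,1\}^D$ \emph{smooth} if each coordinate can be assigned to at least $N/8$ of them so that the following holds for each vector. Given an auxiliary variable that determines its unassigned coordinates, its assigned coordinates are independent, with probabilities bounded away from $0$ and $1$. Each assigned coordinate is then a fresh fair coin with constant probability. By a Chernoff bound, the distribution of the sum, with or without any one term, has the form
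\begin{equation}\label{smooth}
(1-\zeta)\,\Bin(N_0,\tfrac12)^{\otimes D}*T+\zeta T',\qquad N_0=\lfloor cN\rfloor,\quad\zeta\le De^{-cN},
\end{equation}
for some distributions $T,T'$.

We identify a distribution $P$ on counts with its generating function $\E\prod_i(1+\delta_i)^{X(i)}$ in formal variables $\delta_i$. The \emph{order} of a series is the least degree of its terms. The next proposition is proved in Appendix~\ref{app-compare}.

\begin{proposition}\label{compare}
Fix $k\ge2$ and let $N\ge CD^2$. Let $P_1,\dots,P_N$ be distributions on $\{0,1\}^D$ that vary continuously differentiably along a path indexed by $[0,1]$, with $\|\dot P_j\|_1\le C$, and that are uniformly smooth along it. Suppose that the coefficients of degree $l$ in the derivative of $\sum_j\log P_j$ have magnitude at most $\Lambda_l$. Then the distributions of the sum at the two endpoints satisfy
\[
H^2\le CD^{2k+1}\Big[\Big(\sum_{l=1}^k\Lambda_lN^{-l/2}\Big)^2+N^{-(k-1)/2}\Big].
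\]
\end{proposition}

To make our populations smooth, properly color the non-core spins with five colors, and use two more colors for the core spins $x$ and $x'$. Assign to individual $j$ the color $j\bmod7$. If this is a non-core color, redraw all spins of that color from their Ising conditional distributions. This step is the same in both models and leaves $p_t$ invariant. From now on we include it in $P_{R,\x}$, and Proposition~\ref{ideal} remains true. Core spins need no redrawing, because in each gadget they already have their Ising conditional distributions given everything else.

\subsection{Removing the Input of the Circuit}

Let $U$ denote all wire values and seeds in the internal nodes of the tree and in the entry gates, for one individual.

\begin{proposition}\label{privacy}
Fix a color and a set of non-core spins with at most $k$ in each region. The set has a partition into groups that are independent under every $P_{R,\x}$. Each group is of one of two kinds:
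\begin{itemize}
\item[(i)] its distribution does not depend on $(R,\x)$, or
\item[(ii)] it belongs to one output $o$, and its distribution depends only on $z_o$ and the adjacent core spin.
\end{itemize}
For a set within one site, the same is true given $U$, except that groups of kind (i) may depend on $U$.
\end{proposition}
\begin{proof}
After redrawing, a spin depends on at most five ideal spins. So it uses the values and seeds of a connected set of at most $15$ gates. A chain can be used by the spins of at most four regions, so each chain has a module none of whose gates is used. Cut each chain at such a module. By property (b), given $R$, the resulting pieces receive independent uniform sharings. They also have independent seeds. Group the spins by piece.

A piece after the cut on an output wire depends only on $z_o$ and, through the reweighted seeds and the terminal, on the core spin. Any other piece is the masked form of a subcircuit. It is used by the spins of at most eight regions, so at most $120k<q$ of its wires are used, and property (a) applies. Within a site, conditioning on $U$ affects only the pieces before the cuts in its incoming chains.
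\end{proof}

For each value $\z$ of the outputs, define an input $R^0(\z)$ that produces it. Its global string is fixed, and its coins at each site are a function of the outputs of that site alone.

Condition on $(R,\x)$ for every individual, and replace $R$ by $R^0(\z)$ for one individual at a time. We bound the effect by reducing noisy observation to random probing, following \citet{duc2014}. By \eqref{smooth}, except with probability $CMDe^{-cN}$, the other individuals add an independent $\Bin(N_0,\frac12)$ variable to each non-core spin. A binomial variable and its shift by one are at total variation distance at most $C/\sqrt N$. The counts can therefore be simulated by revealing each spin of the chosen individual independently with probability $C/\sqrt N$.

Some region has more than $k$ revealed spins with probability at most $CM(CD/\sqrt N)^{k+1}$. Otherwise, by Proposition~\ref{privacy}, the revealed spins have the same distribution under $R$ and $R^0(\z)$. Over all $N$ replacements, the distribution of the counts changes in total variation by at most
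\begin{equation}\label{probe}
\ell^CMN^{1-(k+1)/2}=\ell^CMN^{-2r}\le\ell^C/M .
\end{equation}

Let $q_{t,j}$ be the distribution of individual $j$ obtained by drawing $(\x,\z)$ from $Q_t$ and the other spins from $P_{R^0(\z),\x}$. When $N\le n^8$ we have $N\le e^{8\ell}$, so negligible errors remain negligible after summing over individuals. By Proposition~\ref{ideal} and \eqref{probe}, it now suffices to compare the populations $(q_{+,j})$ and $(q_{-,j})$. In them, $U$ is independent of $(\sigma,a,\x,\z)$ and has the same distribution for both values of $t$. Given $(U,\sigma,a)$, the sites are independent of each other and of the spins in the tree, whose distribution depends only on $U$.

\subsection{The Generating Function of a Site}

Fix a site and a color, and work modulo terms of degree greater than $k$. A coefficient in the logarithm of a generating function depends only on the joint distribution of the spins in its monomial. It vanishes if those spins split into independent groups. By Proposition~\ref{privacy}, given $U$, $\x$ and $\z$, the generating function of the site therefore factors as
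\begin{equation}\label{factor}
\Gamma_U\prod_{\text{sides}}\Psi(x,z).
\end{equation}
Here $\Gamma_U$ depends only on $U$. The series $\Psi$ does not depend on $U$, and it is the product of a factor for the core spin and, for each output, a factor that depends only on $(x,z_o)$. All these series have constant term one and bounded coefficients.

We claim that every coefficient of degree $l$ in $\Psi$ is a polynomial of degree at most $l$ in $(x,z)$. It suffices to check this for the logarithm of each factor. For $l\ge2$ it is automatic, since each factor depends on at most two spins. For $l=1$ the coefficient is the mean of one spin. If that spin uses neither the core spin nor a reweighted seed, its mean depends on $z_o$ alone. Otherwise it uses only the last four copy gates and the core spin. These are symmetric under a global flip, so the mean of the $\pm1$ spin is odd in $(x,z_o)$, and hence linear. This proves the claim.

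Write $\av f=\E_0[f\Psi]/\E_0[\Psi]$, and put $A=\av\phi$ and $A'=\av{\phi'}$ for the two sides of a gadget. By the claim and Proposition~\ref{gadget}, the series $A$, $\av x-A$ and $\av{x\phi}-1$ have orders at least $1$, $r+1$ and $r$. Hence
\begin{align*}
\Delta_0&=\av{x\phi}\av{x'\phi'}-1, & \Delta_1&=\av{x\phi}\av{x'}-A',\\
\Delta_2&=\av x\av{x'\phi'}-A, & \Delta_3&=\av x\av{x'}-AA'
\end{align*}
have orders at least $r$, $r+1$, $r+1$ and $r+2$, respectively. Average \eqref{factor} over $\pi$. Apart from the fixed factors $\E_0\Psi$, each gadget contributes
\begin{equation}\label{G}
G=1+\mu A+\mu'A'+\nu AA'+\frac{\tau}{1+\tau\kappa}\big(\kappa\Delta_0+s\Delta_1+s'\Delta_2+\Delta_3\big).
\end{equation}

At the special site, both models have $s=s'=0$, $\tau\kappa=0$ and $\nu=\tanh2J$. Their series agree through degree $r+1$. Apply Proposition~\ref{compare} along the linear path between them, with $\Lambda_l=0$ for $l\le r+1$ and $\Lambda_l\le CN$ otherwise. The special site contributes at most $\ell^CN^{-r}\le\ell^C/M$ to $H^2$.

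At an ordinary site, $\nu=\mu\mu'$, so the first four terms of \eqref{G} equal $(1+\mu A)(1+\mu'A')$. Also $s,s'$ are linear in $\mu,\mu'$, and $2r\ge r+2$. Expanding the logarithm gives
\begin{equation}\label{logG}
\log G=\log(1+\mu A)+\log(1+\mu'A')+\frac{\tau\kappa}{1+\tau\kappa}\Delta_0+\mu\Theta+\mu'\Theta'+\Omega .
\end{equation}
The series $\Theta,\Theta'$ have order at least $r+1$ and depend on $\xi$ but not on $a$. The series $\Omega$ has order at least $r+2$. All coefficients have bounded derivatives in $\xi$ and $a$.

\subsection{Absorbing the Difference in the Amplitudes}

Condition on $U$ and the type of every individual. Color and type divide the population into $14$ classes, each of size at least $N/20$ except with probability $Ce^{-cN}$. We move $\xi$ from $-\eps$ to $\eps$ for one class at a time. By symmetry, suppose that the \emph{movers} have type $1$. The \emph{helpers} are the individuals of the same color and type $2$. Condition on the amplitudes of all individuals other than the helpers, and put
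\[
h=\sum_{\text{movers}}1/a_j,\qquad h^*=|h|+\Big|\sum_{\text{movers}}a_j\Big| .
\]
The amplitudes are symmetric and bounded away from zero, so $h^*\le CN$ and $\E(h^*)^2\le CN$. The movers contribute the term $\nu hA'$ to the sum of \eqref{logG} over individuals. We cancel its variation by perturbing the amplitudes of the helpers.

\paragraph{The Perturbation.}
Split the helpers into groups of $k$, leaving any remainder alone. Near a point with distinct coordinates, the power sums $\sum_ja_j^l$, $1\le l\le k$, form a smooth coordinate system for the amplitudes of a group. The distribution of a group is thus a mixture in which one component, of constant weight, has density $f^2$ in these coordinates. Here $f$ is a fixed smooth function with compact support inside the chart. Except with probability $e^{-cN}$, the number $N_1$ of groups drawn from this component is at least $cN$. Condition on which groups they are.

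As $\xi$ increases, decrease the first power sum of each such group by $(\nu(\xi)-\nu(-\eps))h/N_1$, and hold its other power sums fixed. The shift is $O(\eps)$, so it stays in the chart. Moreover $|da_j/d\xi|\le C$ and $\sum_j|da_j/d\xi|\le C|h|$. A shift of size $u$ changes the density $f^2$ by $O(u^2)$ in squared Hellinger distance. So restoring the original distribution of the amplitudes at the end of the path costs
\begin{equation}\label{shift}
H^2\le CN_1(\eps h/N_1)^2\le C\eps^2h^2/N .
\end{equation}
All sites share the same amplitudes, so this cost is paid only once.

\paragraph{The Remaining Terms.}
Condition on all initial amplitudes, and differentiate the sum of \eqref{logG} over individuals with respect to $\xi$. For the helpers, $\sum_j\log(1+a_jA')$ depends only on the first $k$ power sums, so its derivative is exactly $-\dot\nu hA'$. For the movers, $\sum_j\log(1+\nu A'/a_j)$ has derivative $\dot\nu hA'$ plus terms of order at least two with coefficients $O(\eps N)$. The leading terms cancel. By \eqref{params}, the product $\tau\kappa$ is even in $\xi$, so its derivative is $O(\eps)$. What remains is listed below.
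\begin{center}
\begin{tabular}{lcc}
\hline
Source & Order at least & Coefficients\\
\hline
$\log(1+\mu A)$ for helpers & $1$ & $O(\eps h^*)$\\
Rest of $\log(1+\mu'A')$ for movers & $2$ & $O(\eps N)$\\
The term in $\Delta_0$ & $r\ge2$ & $O(\eps N)$\\
$\mu\Theta+\mu'\Theta'$ & $r+1$ & $O(h^*)$\\
$\Omega$ & $r+2$ & $O(N)$\\
\hline
\end{tabular}
\end{center}
The path has length $2\eps$. After rescaling it to $[0,1]$, Proposition~\ref{compare} applies to each ordinary site with
\[
\sum_l\Lambda_lN^{-l/2}\le C\eps\,(\eps+N^{-r/2})\,(1+h^*/\sqrt N).
\]
Add the resulting bounds over the $M$ conditionally independent sites, include \eqref{shift}, and average over everything on which we conditioned. Each of the $14$ steps costs
\[
H^2\le\ell^CM\big(\eps^4+\eps^2N^{-r}+N^{-2r}\big)+C\eps^2+Ce^{-cN}\le\ell^C/M,
\]
where we used $M\eps^2=C_1\ell$ and $M\le N^r$. Together with the special site, this shows for every $N$ that the counts of $(q_{+,j})$ and $(q_{-,j})$ are within $\ell^C/M$ in squared Hellinger distance. This proves \eqref{goal} and, with Appendix~\ref{app-large}, Theorem~\ref{main}. \qed

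\section{Concluding Remarks}

We have shown that learning a pairwise graphical model from node counts takes about $\min\{N^{d/2},n\}$ populations. The Gaussian approximation identifies the model and gives a nearly optimal estimator for large populations. No estimator, however, retains the logarithmic sample complexity that is possible with individual data.

Several questions remain. When $d$ is not a multiple of four, our two exponents of $N$ differ by one or two. The lower bound is a worst-case statement that uses strong, though bounded, couplings, and it would be useful to know the coupling strength at which the loss begins. Finally, our estimator for large populations does not come with a polynomial running time.

\begin{thebibliography}{99}\small
\bibitem[Bento and Montanari(2009)]{bento2009} J.~Bento and A.~Montanari. Which graphical models are difficult to learn? In \emph{NIPS}, 2009.
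\bibitem[Bernstein and Sheldon(2016)]{bernstein2016} G.~Bernstein and D.~Sheldon. Consistently estimating Markov chains with noisy aggregate data. In \emph{AISTATS}, 2016.
\bibitem[Bogdanov et~al.(2008)]{bogdanov2008} A.~Bogdanov, E.~Mossel, and S.~Vadhan. The complexity of distinguishing Markov random fields. In \emph{APPROX-RANDOM}, 2008.
\bibitem[Bresler(2015)]{bresler2015} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.
\bibitem[Bresler et~al.(2008)]{bms2008} G.~Bresler, E.~Mossel, and A.~Sly. Reconstruction of Markov random fields from samples: Some observations and algorithms. In \emph{APPROX-RANDOM}, 2008.
\bibitem[Bresler et~al.(2014)]{bgs2014} G.~Bresler, D.~Gamarnik, and D.~Shah. Hardness of parameter estimation in graphical models. In \emph{NIPS}, 2014.
\bibitem[Duc et~al.(2014)]{duc2014} A.~Duc, S.~Dziembowski, and S.~Faust. Unifying leakage models: From probing attacks to noisy leakage. In \emph{EUROCRYPT}, 2014.
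\bibitem[Friedman(2008)]{friedman2008} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195, 2008.
\bibitem[Gottesman(2014)]{gottesman2014} D.~Gottesman. Fault-tolerant quantum computation with constant overhead. \emph{Quantum Information and Computation}, 14, 2014.
\bibitem[Ishai et~al.(2003)]{isw2003} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: Securing hardware against probing attacks. In \emph{CRYPTO}, 2003.
\bibitem[Jayakumar et~al.(2026)]{jayakumar2026} A.~Jayakumar, S.~Shukla, M.~Vuffray, A.~Y. Lokhov, and S.~Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
\bibitem[Klivans and Meka(2017)]{klivans2017} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.
\bibitem[Liu et~al.(2014)]{liu2014} L.-P. Liu, D.~Sheldon, and T.~G. Dietterich. Gaussian approximation of collective graphical models. In \emph{ICML}, 2014.
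\bibitem[Montanari(2015)]{montanari2015} A.~Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electronic Journal of Statistics}, 9, 2015.
\bibitem[Perry et~al.(2019)]{perry2019} A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer. The sample complexity of multireference alignment. \emph{SIAM Journal on Mathematics of Data Science}, 1, 2019.
\bibitem[Pippenger(1985)]{pippenger1985} N.~Pippenger. On networks of noisy gates. In \emph{FOCS}, 1985.
\bibitem[Post(1941)]{post1941} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem[Rabin(1983)]{rabin1983} M.~O. Rabin. Randomized Byzantine generals. In \emph{FOCS}, 1983.
\bibitem[Risteski and Vuong(2026)]{risteski2026} A.~Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
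\bibitem[Santhanam and Wainwright(2012)]{santhanam2012} N.~P. Santhanam and M.~J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\bibitem[Sheldon and Dietterich(2011)]{sheldon2011} D.~Sheldon and T.~G. Dietterich. Collective graphical models. In \emph{NIPS}, 2011.
\bibitem[Sheldon et~al.(2013)]{sheldon2013} D.~Sheldon, T.~Sun, A.~Kumar, and T.~G. Dietterich. Approximate inference in collective graphical models. In \emph{ICML}, 2013.
\bibitem[von Neumann(1956)]{vonneumann1956} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
\bibitem[Vuffray et~al.(2016)]{vuffray2016} M.~Vuffray, S.~Misra, A.~Y. Lokhov, and M.~Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In \emph{NIPS}, 2016.
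\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{buffer}}\label{app-buffer}

The buffer combines restoration on an expander \citep{pippenger1985} with a common coin that breaks ties \citep{rabin1983}. The last step counts connected sets of faults, as in \citet{gottesman2014}.

Let $K$ be a fixed power of the random walk matrix of the cubic graph, with nontrivial eigenvalues of magnitude at most $1/100$. The buffer has $8B$ layers of $B$ \emph{cells}. Each layer has a fresh magnet $u$, and on input $v$ its $i$th cell computes
\[
\mathrm{sign}\big((Kv)_i+u_i/2\big).
\]
There are no ties, because the entries of $K$ have odd denominators. This function is monotone and self-dual, so it is computed by a constant-size circuit of three-input majority gates \citep{post1941}.

\paragraph{Faults.}
We may arrange that a gate errs only if its uniform variable is at most $e^{-2\beta}$. Call a cell \emph{faulty} if this inequality holds for one of its gates or one of the copies feeding it. Each cell involves boundedly many gates, and each gate boundedly many cells. So any $j$ given cells are all faulty with probability at most $\eta^j$, where $\eta\to0$ as $\beta\to\infty$. A layer has more than $\gamma B$ faulty cells with probability at most $2^B\eta^{\gamma B}\le e^{-2B}$. The same bound applies to the coordinatewise step of a block.

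In the cubic graph, a set of $j\le B/2$ vertices has at least $j/20$ boundary edges. A magnet therefore has more than $\gamma B$ minority spins with probability at most $2^Be^{-\beta\gamma B/10}\le e^{-2B}$. We discard these events for all layers.

\paragraph{Stability.}
Say that $v$ is \emph{near} a sign if it differs from that sign in at most $B/16$ places. If $S$ is the set of wrong inputs, a cell that is not faulty can be wrong only if $(K\one_S)_i>1/4$. For $|S|\le B/8$, Chebyshev's inequality gives
\begin{equation}\label{contract}
\big|\{i:(K\one_S)_i>1/4\}\big|\le64\cdot10^{-4}|S|\le|S|/100 .
\end{equation}
Thus a trajectory that is near a sign stays near it. Starting from $\pm\one$, it has at most $2\gamma B$ errors in every layer. This proves (i).

\paragraph{Agreement.}
Suppose that the mean of $v$ is nonnegative and the magnet has positive sign. At most $4\cdot10^{-4}B$ entries of $Kv$ are below $-1/2$, so the next layer is near $+1$. The same holds with the signs reversed. The sign of each magnet is a fresh fair coin. So, except with probability $2^{-4B}$, the trajectory is near some sign after $4B$ layers. If it started near a sign, it is near that one.

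\paragraph{Coalescence.}
Compare this trajectory, over the last $4B$ layers, with the one started from the constant vector of that sign. Consider the cells that are wrong in at least one of the two. There are at most $B/8$ in each layer. If the outputs differ, a path of disagreements runs through all these layers. Let $S$ be the connected component of wrong cells that contains it, in the bounded-degree graph joining each cell to its inputs. Then $|S|>4B$.

Apply \eqref{contract} to each layer of $S$ and sum. This gives $|S|\le B+|S|/100+\#\{\text{faulty cells in }S\}$, so at least a quarter of $S$ is faulty. There are at most $BC^j$ connected sets of size $j$ that meet the last layer. The probability that such an $S$ exists is at most $B\sum_{j>4B}(2C\eta^{1/4})^j\le e^{-2B}$. This proves (ii) and (iii). The total failure probability is below $e^{-B}$ for large $B$. \qed

\section{Proof of Proposition~\ref{compare}}\label{app-compare}

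We identify signed measures with their generating functions, so that convolution is multiplication. The norm $\|\cdot\|_1$ refers to the measure. Let $S=\prod_jP_j$, and let $S_{-j}$ omit the factor $P_j$. Let $L_j$ be the part of $\dot P_j/P_j$ of degree at most $k$. Its coefficients are bounded, and its constant term is zero. Put $E_j=\dot P_j-L_jP_j$. Then
\begin{equation}\label{deriv}
\dot S=\Big(\sum_jL_j\Big)S+\sum_jE_jS_{-j}.
\end{equation}
The polynomial $E_j$ has order greater than $k$ and degree at most $k+1$ in each variable. Its coefficients and its norm $\|E_j\|_1$ are at most $CD^k$.

\paragraph{Differences of a Binomial.}
In one dimension, the signed measure $\delta^l\,\Bin(N_0,\frac12)$ has a density with respect to $\Bin(N_0+l,\frac12)$. This density is $2^l$ times the average of all products of $l$ distinct signs among $N_0+l$ fair signs. Its $L^2$ norm is $2^l\binom{N_0+l}{l}^{-1/2}$, which is at most $(C/\sqrt N)^l$ for $l\le k+1$. Write $\mathcal B=\Bin(N_0,\frac12)^{\otimes D}$. For each monomial $\delta^I$ of $E_j$, we obtain $\|\delta^I\mathcal B\|_1\le(C/\sqrt N)^{|I|}$. There are at most $D^l$ monomials of degree $l$, so \eqref{smooth} gives
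\[
\|E_jS_{-j}\|_1\le CD^{2k+1}N^{-(k+1)/2}.
\]

On $[N_0/4,3N_0/4]$, the two binomial distributions are within a constant factor of each other. So for $|I|\le k$, we can write $\delta^I\mathcal B$ as $f\mathcal B$ plus a measure of norm at most $Ce^{-cN}$, where $\|f\|_{L^2(\mathcal B)}\le CN^{-|I|/2}$. By Jensen's inequality, convolving with $T$ does not increase the $L^2$ norm of the density. Also $(1-\zeta)\mathcal B*T\le S$. Thus \eqref{deriv} takes the form $\dot S=fS+E$, where $fS$ is a pointwise product and
\[
\|f\|_{L^2(S)}\le a_1:=CD^k\sum_{l=1}^k\Lambda_lN^{-l/2},\qquad\|E\|_1\le a_2:=CD^{2k+1}N^{-(k-1)/2}.
\]

\paragraph{Integration Along the Path.}
Index the path by $u\in[0,1]$, and define pointwise
\[
\tilde S_u=S_u+\int_0^1|E_v|\,dv-\int_0^uE_v\,dv .
\]
Then $\tilde S_u\ge S_u$ and $\|\tilde S_u-S_u\|_1\le2a_2$. The derivative of $\tilde S_u$ is $f_uS_u$, so the derivative of $\tilde S_u^{1/2}$ has Euclidean norm at most $a_1/2$. The triangle inequality gives $H(S_0,S_1)\le a_1/2+2\sqrt{2a_2}$. \qed

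\section{Proof of Theorem~\ref{main}: Very Large Populations}\label{app-large}

Let $N>n^8$, so that $\ell=\log n$. The comparison of $(q_{+,j})$ with $(q_{-,j})$ in Section~\ref{comparison} still holds. However, a negligible difference between the means of $p_t$ and $q_{t,j}$ could now be visible, so we remove it.

By Propositions~\ref{ideal} and~\ref{privacy}, the moments of order at most two of $p_t$ and $q_{t,j}$ differ negligibly. By Proposition~\ref{variance}, the log-partition function of $p_t$ is strongly convex in the fields, with a constant modulus, on the unit ball around their current values. A negligible change of the fields therefore gives a model $\tilde p_t\in\mathcal M_n$ whose mean is exactly the average over $j$ of the means of $q_{t,j}$. It has the same graph as $p_t$, and its other moments change negligibly.

Apply Proposition~\ref{compare} to the whole vector of spins, with $D=n$ and $k=3$, along the linear paths from $\tilde p_t$ to $q_{t,j}$. Both endpoints are smooth for the same assignment of colors. We can take $\Lambda_1=0$, $\Lambda_2\le Nn^{-4}$ and $\Lambda_3\le CN$. The two distributions of the counts thus satisfy
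\[
H^2\le Cn^7(n^{-8}+N^{-1})\le C/n .
\]
This proves \eqref{goal} for $\tilde p_+$ and $\tilde p_-$, and completes the proof of Theorem~\ref{main}.

For Corollary~\ref{gauss}, let $N\to\infty$ through multiples of seven. The models $\tilde p_\pm$ then do not depend on $N$. Their means must be equal, since otherwise their counts would become perfectly distinguishable. The standardized counts converge to $\mathcal N(0,\Sigma_\pm)$, and Hellinger distance is lower semicontinuous under weak convergence. \qed

\end{document}
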